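# ADDITIVE REGRESSION BEYOND HILBERTIAN RESPONSES: CLOSEDNESS, BACKFITTING AND MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

For Hilbertian responses, the space of additive maps is closed and backfitting converges geometrically whenever this is so for real responses. This paper determines the separable Banach spaces with the same property. With three or more predictors, they are exactly the spaces that can be renormed to satisfy a matrix form of the parallelogram law with constant arbitrarily close to one. No infinite-dimensional $L^p$ space with $p\ne2$ qualifies. The condition also governs estimation. We consider three or more predictors, Gaussian errors and an unknown design subject to a bound on concurvity. For Lipschitz components on a predictor space of polynomial metric entropy, the univariate rate is attainable for every such bound if and only if the condition holds. For $L^p$-valued responses with $p\ne 2$ and a large enough bound, the rate falls from a power of $\log n$ to the same power of $\log\log n$. For $\beta$-Hölder components of predictors that are each uniform on $[0,1]^q$, the minimax exponent for $L^p$-valued responses tends to $\min\{2s/(2s+1),\,2s^2/(s+|1/2-1/p|)\}$ as the bound grows, where $s=\beta/q$.

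*MSC2020 subject classifications.* Primary 62G08; secondary 62C20, 46B03.

*Key words and phrases.* Additive models, backfitting, Banach spaces, concurvity, functional predictors, minimax rates.

## 1. Introduction

Curves, images and operators are often compared in norms that come from no inner product, such as the supremum norm or an $L^p$ norm. We ask how much of the theory of additive regression remains true in such norms.

Let $\mathbb B$ be a nonzero separable real Banach space. Consider the model

$$\mathbf Y=\mathbf m_0+\sum_{j=1}^d\mathbf m_j(X_j)+\boldsymbol\epsilon,\qquad \mathrm E\,\mathbf m_j(X_j)=\mathbf 0, \tag{1.1}$$

where the response and the component maps take values in $\mathbb B$.

For real responses, the components can be estimated at the univariate rate, that is, the rate for a single predictor [26]. They can be computed by backfitting [3, 4, 18]. Jeon and Park [12] extended smooth backfitting to Hilbert spaces, and their central step is that the additive maps form a closed subspace. Their Section 6 asks for non-Hilbertian versions of the underlying results on projections, and names infinite-dimensional predictors as another open direction. Later work treats general predictors with Hilbertian responses [13] and responses in metric spaces [5]. For real-valued functions, [7] studies minimax rates under unknown dependent designs, and [8] gives sufficient conditions for sums of marginal subspaces to be complemented. We know of no earlier characterization of the admissible response spaces.

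Theorem 3.1 gives such a characterization. Closedness passes from real to $\mathbb B$-valued additive maps, for all designs with three predictors, exactly when $\mathbb B$ has a renorming property that we call *spectrally Hilbertian*. In that case it passes for any number of predictors, and backfitting keeps its geometric rate. Theorem 3.2 shows that convergence under every design, with no closedness assumption, characterizes the spaces isomorphic to a Hilbert space.

The obstruction affects all estimators. The table summarizes the minimax squared errors for the components obtained in Section 4. It assumes $d\ge3$, Gaussian errors and an unknown design whose concurvity constant is at most $\kappa_0$.

| Response space | Lipschitz components, predictor entropy $\asymp\varepsilon^{-1/\alpha}$ | $\beta$-Hölder components, uniform marginals on $[0,1]^q$, $s=\beta/q$ |
|---|---|---|
| Hilbert | $(\log n)^{-2\alpha}$ | exponent $\frac{2s}{2s+1}$ |
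| Infinite-dimensional $L^p$, $p\neq2$ | $(\log\log n)^{-2\alpha}$ for large $\kappa_0$ | exponent tending to $\min\{\frac{2s}{2s+1},\frac{2s^2}{s+\lvert1/2-1/p\rvert}\}$ as $\kappa_0\to\infty$ |

These design classes impose no bounds on a joint density. This is natural for functional predictors, and it is essential for the lower bounds; see Remark 3.1.

The main construction turns a product of contractions into a design with three predictors. The design is well conditioned for real functions, while the product amplifies $\mathbb B$-valued inputs. Chains of random signs then hide the input from the sample.

Several ingredients come from elsewhere. Encoding linear systems by three-way tables or sparse equations appears in [6, 16]. The duality between operators and norms, and the change of density, follow ideas presented in [22]. Replacing an average by an expander is borrowed from [23], and randomizing the design in a lower bound from [24]. Undersmoothing followed by resmoothing is used in [11]. The theorems are proved in the Appendix.

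## 2. Spaces of additive maps

### 2.1. *Sum-spaces and concurvity*

A *design* is a tuple of random elements $X_1,\dots,X_d$, $d\ge2$, on a probability space. Let $L^2(\mathbb B)$ be the Lebesgue–Bochner space, with norm $\|\cdot\|_2$. Let $L_j^{\mathbb B}$ be its subspace of functions of $X_j$, and put $S^{\mathbb B}=\sum_jL_j^{\mathbb B}$. We omit $\mathbb B$ when it is $\mathbb R$.

The *concurvity constant* $\kappa(\mathbb B)$ is the least number in $[1,\infty]$ such that

$$\sum_{j=1}^d\|\mathbf f_j\|_2^2\le\kappa(\mathbb B)^2\Big\|\sum_{j=1}^d\mathbf f_j\Big\|_2^2\quad\text{for all centered }\mathbf f_j\in L_j^{\mathbb B}. \tag{2.1}$$

We write $\kappa=\kappa(\mathbb R)$. If $\kappa<\infty$, then testing against linear functionals shows that centered decompositions are unique for every $\mathbb B$. By the open mapping theorem, $S^{\mathbb B}$ is then closed if and only if $\kappa(\mathbb B)<\infty$.

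Let $\pi_j=\mathrm E(\cdot\mid X_j)$ and $T=(I-\pi_d)\cdots(I-\pi_1)$. The residual after $r$ cycles of population backfitting is $T^r\mathbf Y$. Let $\Pi$ be the orthogonal projection onto $\overline S$. On real functions, $T^r=I-\Pi+(T\Pi)^r$ for $r\ge1$, and $T^r\to I-\Pi$ strongly [9]. Moreover, $S$ is closed if and only if $\|T\Pi\|<1$; see [1] and Proposition 3.3 of [12].

### 2.2. *Spectrally Hilbertian spaces*

For an operator $A$ between real $L^2$ spaces, let $\|A\|_{\mathbb B}$ be the norm of $A\otimes I_{\mathbb B}$ between the corresponding Bochner spaces. Its *regular norm* is $\|A\|_{\rm reg}=\sup_{\mathbb B}\|A\|_{\mathbb B}$.

We use the following standard facts [22]. For a matrix, $\|A\|_{\rm reg}$ is the operator norm of $|A|=(|a_{ij}|)$. Conditional expectations have regular norm one. The regular norm is at most the Hilbert–Schmidt norm. For a Hilbert space, $\|A\|_{\mathbb B}=\|A\|$. Finally, complex interpolation gives

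$$\|A\|_{\mathbb B}\le\|A\|^{1-2a}\|A\|_{\rm reg}^{2a},\qquad a=|1/2-1/p|, \tag{2.2}$$

when $\mathbb B$ is a subspace of an $L^p$ space or of the Schatten $p$-class.

Let $\mathcal A_K$ be the set of finite real matrices with $\|A\|\le1$ and $\|A\|_{\rm reg}\le K$.

**DEFINITION 2.1.** The space $\mathbb B$ is *spectrally Hilbertian* if, for every $K\ge1$ and $\eta>1$, it has an equivalent norm $|\cdot|$ such that

$$\sum_i\Big|\sum_ja_{ij}\mathbf x_j\Big|^2\le\eta^2\sum_j|\mathbf x_j|^2\quad\text{for all }A\in\mathcal A_K,\ \mathbf x_j\in\mathbb B. \tag{2.3}$$

For rotation of the plane by $\pi/4$, (2.3) is the parallelogram law up to the factor $\eta^2$. Renormings for that single matrix were studied in [14].

The class is larger than that of spaces isomorphic to a Hilbert space. By (2.2), it contains every $\ell_2$-sum of spaces $\ell_{p_k}^{N_k}$ with $p_k\to2$, since finitely many summands can be renormed to be Euclidean.

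We say that $\mathbb B$ *contains $\ell_p$ locally* if the spaces $\ell_p^N$ embed in it with distortion bounded in $N$. Here $1\le p\le\infty$.

## 3. Closedness and algorithm convergence

### 3.1. *Designs with a closed real sum-space*

**THEOREM 3.1.** *The following are equivalent.*

(a) *$\mathbb B$ is spectrally Hilbertian.*

(b) *For every $d$ and every design with $S$ closed, $S^{\mathbb B}$ is closed and $\|T^r-(I-\Pi)\|_{\mathbb B}=O(\tau^r)$ for each $\tau$ exceeding the spectral radius of $T\Pi$ on scalar $L^2$.*

(c) *For every $d$ and $\kappa_0\ge1$, the constants $\kappa(\mathbb B)$ are bounded over all designs with $d$ predictors and $\kappa\le\kappa_0$.*

(d) *$S^{\mathbb B}$ is closed for every design on $[0,1]^3$ that has uniform marginals, a joint density and $\kappa<\infty$.*

For Banach lattices, the condition reduces to classical invariants.

**COROLLARY 3.1.** *A spectrally Hilbertian space contains no $\ell_p$ with $p\ne2$ locally. It has type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon\in(0,1)$. Conversely, a Banach lattice with these types and cotypes is spectrally Hilbertian.*

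Thus (b)–(d) fail for $L^p[0,1]$ whenever $p\ne2$, however close $p$ is to $2$.

**REMARK 3.1.** Strong density assumptions remove the dependence on $\mathbb B$. If the joint law dominates a positive multiple of the product of its marginals, then conditioning under the product law gives $\kappa(\mathbb B)<\infty$.

Under Condition (A) of [12], the operators $\pi_j|L_k$, $j\ne k$, are Hilbert–Schmidt and $S$ is closed [2]. Each $T|L_k$, and hence $T\Pi$, is then Hilbert–Schmidt. Therefore $\|T^r(I-T)\|_{\rm reg}$ decays geometrically, and the argument in Section A.4 gives closedness and geometric convergence for every $\mathbb B$.

**REMARK 3.2.** Three predictors are needed in (d). Let $d=2$, $\kappa\le\kappa_0$ and $\mathbb B=L^p$ with $1<p<\infty$. The operator $(\pi_1\pi_2)^r-\mathrm E$ has norm at most $(1-\kappa_0^{-2})^r$ and regular norm at most $2$. By (2.2), its $\mathbb B$-norm is at most $1/2$ for some $r=r(p,\kappa_0)$. Since
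$$\mathbf f_1-\pi_1\pi_2\mathbf f_1=\pi_1(I-\pi_2)(\mathbf f_1+\mathbf f_2),$$
centered components satisfy $\|\mathbf f_1\|_2\le4r\|\mathbf f_1+\mathbf f_2\|_2$. This familiar interpolation argument bounds $\kappa(\mathbb B)$.

### 3.2. *Arbitrary designs*

Without closedness, two predictors already single out Hilbert space.

**THEOREM 3.2.** *The sequence $T^r\mathbf Y$ converges in $L^2(\mathbb B)$ for every design with two predictors and every $\mathbf Y\in L^2(\mathbb B)$ if and only if $\mathbb B$ is isomorphic to a Hilbert space. In that case it converges for any number of predictors.*

## 4. Minimax rates

We observe $n$ independent copies of $(X_1,\dots,X_d,\mathbf Y)$ from (1.1), with $d$ fixed.

**CONDITION (M).** The design is unknown and satisfies $\kappa\le\kappa_0$, where $\kappa_0\ge1$. The error is centered Gaussian, is independent of the predictors, and satisfies $\mathrm E\|\boldsymbol\epsilon\|^2\le1$. Also, $\|\mathbf m_0\|\le1$.

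With $P_j$ denoting the law of $X_j$, define

$$R_n=\inf_{\hat{\mathbf m}_1,\dots,\hat{\mathbf m}_d}\ \sup\ \mathrm E\sum_{j=1}^d\int\|\hat{\mathbf m}_j-\mathbf m_j\|^2\,dP_j .$$

The supremum is over all models satisfying (M) and the condition of the relevant subsection. Constants may depend on every fixed parameter, including $\mathbb B$ and $\kappa_0$.

### 4.1. *Infinite-dimensional predictors*

**CONDITION (F).** The predictors take values in a given compact metric space $\mathcal X$ whose covering numbers satisfy $\log N(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$, for some $\alpha>0$. The components are $1$-Lipschitz.

An example is the unit ball of $C^\alpha[0,1]$ with the supremum metric. The rate for a single predictor is $(\log n)^{-2\alpha}$; compare [20].

**THEOREM 4.1.** *Assume (M) and (F), and let $d\ge3$.*

(i) *If $\mathbb B$ is spectrally Hilbertian, then $R_n\asymp(\log n)^{-2\alpha}$ for every $\kappa_0$.*

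(ii) *Otherwise, $(\log n)^{2\alpha}R_n\to\infty$ for all sufficiently large $\kappa_0$.*

(iii) *For every $\mathbb B$ and $\kappa_0$, $R_n=O((\log\log n)^{-2\alpha})$. If $\mathbb B$ contains $\ell_p$ locally for some $p\ne2$, then $R_n\asymp(\log\log n)^{-2\alpha}$ for all sufficiently large $\kappa_0$.*

A single estimator attains all the upper bounds. By Remark 3.2 and the same proof, it has the univariate rate when $d=2$ and $\mathbb B=L^p[0,1]$, $1<p<\infty$. For $p\ne2$ and large $\kappa_0$, a third predictor therefore changes the required sample size from exponential to doubly exponential in a power of the inverse accuracy.

### 4.2. *Euclidean predictors*

**CONDITION (E).** Each $X_j$ is uniform on $[0,1]^q$, and each component lies in the unit ball of the $\mathbb B$-valued Hölder space of order $\beta>0$. Put $s=\beta/q$.

**THEOREM 4.2.** *Assume (M) and (E).*

(i) *Suppose that $\|A\|_{\mathbb B}\le Ck^a\|A\|$ for all $k$ and all operators of rank at most $k$, where $a\ge0$. Then*
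$$R_n=O\Big(n^{-2s/(2s+1)}+(n/\log^2n)^{-2s^2/(s+a)}\Big).$$

(ii) *Always $R_n\ge cn^{-2s/(2s+1)}$. Suppose that $d\ge3$ and that $\mathbb B$ contains $\ell_p$ locally, where $a=|1/2-1/p|>0$. Then, for every $\varepsilon>0$ and all sufficiently large $\kappa_0$,*
$$R_n\ge c\,n^{-2s^2/(s+a)-\varepsilon}.$$

An operator of rank $k$ has Hilbert–Schmidt norm at most $\sqrt k\|A\|$. Hence (i) applies to every $\mathbb B$ with $a=1/2$, and the univariate rate holds in every $\mathbb B$ when $s>1/2$.

By (2.2), both parts apply with the same $a$ to infinite-dimensional $L^p$ spaces, Sobolev spaces $W^{l,p}$ and Schatten $p$-classes, for $1\le p<\infty$, $p\neq2$. They also apply to $C[0,1]$ with $a=1/2$. For these spaces and $d\ge3$, there is a phase transition at

$$2s^2=a.$$

Above it the univariate rate holds. Below it a power of $n$ is lost once $\kappa_0$ is large. For example, take $\mathbb B=C[0,1]$, Lipschitz components and $q=3$. The exponent then tends to $4/15$ as $\kappa_0\to\infty$, whereas the Hilbertian exponent is $2/5$.

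## 5. Discussion

Theorems 3.1 and 4.1 join the two extensions proposed in [12]. Under (M) and (F) with $d\ge3$, the transfer of closedness to $\mathbb B$ is necessary and sufficient for the univariate rate to hold at all levels of concurvity.

The upper bounds use Gaussianity only through the inequality $\mathrm E\|\sum_iw_i\boldsymbol\epsilon_i\|^2\le C\sum_iw_i^2$. In spaces of type $2$, they therefore hold for centered errors with bounded second moment that are independent of the predictors. The lower bounds built from the construction in Section A.3 need no noise at all.

We have not determined the exponent in Theorem 4.2 for a fixed $\kappa_0$ below the transition, nor the exact order at the transition. The smallest $\kappa_0$ for which the conclusion of Theorem 4.1(ii) holds is also left open.

## Appendix: Proofs

Finite tuples in $\mathbb B$ carry the $\ell_2(\mathbb B)$ norm.

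### A.1. *Renorming*

**LEMMA A.1.** *Suppose that, for all $K\ge1$ and $\eta>1$, the numbers $\eta^{-r}\|A^r\|_{\mathbb B}$ are bounded over $r\ge0$ and square $A\in\mathcal A_K$. Then $\mathbb B$ is spectrally Hilbertian.*

*Proof.* Fix $K$ and $\eta$. The hypothesis for $\sqrt\eta$ and a Neumann series give $\|(I-A/\eta)^{-1}\|_{\mathbb B}\le C_0$ for all square $A\in\mathcal A_K$.

Let $\Phi$ consist of all functions $\phi:\mathbb B\to\mathbb R$ such that $\phi(t\mathbf x)=t^2\phi(\mathbf x)$ for real $t$ and
$$\|\mathbf x\|^2\le\phi(\mathbf x)\le(1+K^2C_0^2)\|\mathbf x\|^2 .$$
This set is convex and compact in the product topology. For $A\in\mathcal A_K$ and a tuple $\mathbf x$, put $\mathbf y=A\mathbf x/\eta$ and
$$\Lambda_{A,\mathbf x}(\phi)=\sum_j\phi(\mathbf x_j)-\sum_i\phi(\mathbf y_i).$$

We first show that each $\Lambda_{A,\mathbf x}$ is nonnegative somewhere on $\Phi$. Group the nonzero entries of $\mathbf x$ and $\mathbf y$ by the line through the origin that contains them. Let $\xi_l$ and $\upsilon_l$ be the norms of the subtuples of $\mathbf x$ and $\mathbf y$ on the line $l$. When both are positive, the subtuples are $\xi_l\,u_l\otimes\mathbf e_l$ and $\upsilon_l\,v_l\otimes\mathbf e_l$, with Euclidean unit vectors $u_l,v_l$ and a unit vector $\mathbf e_l\in l$.

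Let $R$ have the blocks $\min(1,\xi_l/\upsilon_l)u_lv_l^\top$ and be zero elsewhere. Then $\|R\|_{\rm reg}\le1$ and
$$\|\mathbf x-R\mathbf y\|^2=\sum_l(\xi_l-\upsilon_l)_+^2\le\Delta:=\sum_l(\xi_l^2-\upsilon_l^2)_+ .$$
The matrix $RA\in\mathcal A_K$ is square and $\mathbf x-R\mathbf y=(I-RA/\eta)\mathbf x$. Hence $\|\mathbf y\|\le K\|\mathbf x\|\le KC_0\sqrt\Delta$. Take $\phi$ equal to its upper bound on the lines with $\xi_l>\upsilon_l$, and to its lower bound elsewhere. Then
$$\Lambda_{A,\mathbf x}(\phi)=\|\mathbf x\|^2-\|\mathbf y\|^2+K^2C_0^2\Delta\ge0 .$$

Direct sums and scaling show that the continuous linear functionals $\Lambda_{A,\mathbf x}$ form a convex cone. By the minimax theorem, a single $\phi\in\Phi$ makes all of them nonnegative.

Let $\bar\phi(\mathbf x)=\inf\mathrm E\phi(\mathbf Z)$, where $\mathbf Z$ ranges over finitely valued random vectors with mean $\mathbf x$. This function is convex, and it belongs to $\Phi$ by Jensen's inequality. Applying $\Lambda_{A,\cdot}(\phi)\ge0$ to a tuple of independent such vectors gives $\Lambda_{A,\mathbf x}(\bar\phi)\ge0$. Thus $\bar\phi^{1/2}$ is a norm satisfying (2.3). ∎

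### A.2. *Networks*

Let $D,b$ be positive integers and $0<\gamma<1$. A *network* with parameters $(D,b,\gamma)$ consists of $N\times N$ matrices $M_1,\dots,M_r$, $r\ge1$, and an input $\mathbf g_0\in\mathbb B^N$, such that:

- each $bM_t$ is a sum of $D$ signed permutation matrices;
- $\|M_t\|\le\gamma$;
- $\max_u\|\mathbf g_0(u)\|\le1$.

Put $\mathbf g_t=M_t\mathbf g_{t-1}$. The *gain* of the network is $G=N^{-1/2}\|\mathbf g_r\|$.

**LEMMA A.2.** (i) *If $\mathbb B$ is not spectrally Hilbertian, then there are parameters for which networks have arbitrarily large gain.*

(ii) *Let $\mathbb B$ contain $\ell_p$ locally, let $\gamma\in(0,1)$ with $\gamma/\sqrt2$ rational, and put $\lambda=\gamma2^{|1/2-1/p|}$. There are $D,b$ and $c>0$ such that, for every $r$, some network with $N=2^r$ satisfies $c\lambda^t\le\|\mathbf g_t(u)\|\le\lambda^t$ for all $t$ and $u$.*

*Proof.* (i) By Lemma A.1, there are an integer $K$ and a rational $\eta>1$ with the following property. For every $G_0>1$, there are a square $A\in\mathcal A_K$, an $r\ge1$ and a unit tuple $\mathbf x$ with $\|A^r\mathbf x\|>G_0\eta^r$.

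Let $H=(|A|+|A|^\top)/(4K)$ and $w=\sum_{k\ge0}H^k(\|\mathbf x_i\|)_i$. Then $\|w\|\le2$ and $Hw\le w$ coordinatewise. After a small perturbation, we may assume that $A$ and $w$ are rational, that $\|A\|\le1$ and $\|A^r\mathbf x\|>G_0\eta^r$, and that
$$w_i>\|\mathbf x_i\|,\qquad\|w\|\le3,\qquad|A|w\le5Kw,\qquad|A|^\top w\le5Kw .$$

Choose $Q$ so that $n_i=Qw_i^2$ and $n_{ij}=Qa_{ij}w_iw_j/(5K)$ are integers. Split $N=\sum_in_i$ coordinates into blocks of sizes $n_i$. We have $\sum_j|n_{ij}|\le n_i$ and $\sum_i|n_{ij}|\le n_j$. So there is a matrix $\Sigma$, with at most one nonzero entry in each row and column, whose $(i,j)$ block has exactly $|n_{ij}|$ nonzero entries, all equal to $\operatorname{sgn}n_{ij}$. It is the mean of two signed permutation matrices.

Let $U$ map the $i$th unit vector to the normalized indicator of block $i$. Then $5KU^\top\Sigma U=A$.

Take $\varepsilon>0$ with $\gamma:=(1+10K\varepsilon)/\eta<1$. By the existence of expanders [10], there is a $D_0=D_0(\varepsilon)$ such that, in every dimension, some mean of $D_0$ permutation matrices is within $\varepsilon$ of the averaging matrix in operator norm. Use such a mean on each block, and multiply it by a uniformly random permutation of that block. This gives a random matrix $W$ with $\|W-UU^\top\|\le\varepsilon$ and $\mathrm EW=UU^\top$.

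With an independent copy $W'$, put $M=5K\eta^{-1}W\Sigma W'$. Then
$$\|M\|\le\gamma,\qquad\mathrm EM=\eta^{-1}UAU^\top .$$
Also, $bM$ is a sum of $D$ signed permutation matrices, for integers $D,b$ depending only on $K$ and $\eta$.

Let $M_1,\dots,M_r$ be independent copies of $M$. The input $\mathbf g_0=\sqrt Q\,U\mathbf x$ has entries $\mathbf x_i/w_i$, which lie in the unit ball. By Jensen's inequality,
$$\mathrm EG\ge\eta^{-r}\|A^r\mathbf x\|/\|w\|>G_0/3 .$$
Some realization therefore has gain above $G_0/3$.

(ii) Let $M_t$ act on the $t$th factor of $(\mathbb R^2)^{\otimes r}$ by $\frac{\gamma}{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. For $p\le2$, let $\mathbf g_0(u)$ be the $u$th unit vector of $\ell_p^N$. For $p>2$, let it be the $u$th Walsh vector, normalized in $\ell_p^N$. In both cases $\|\mathbf g_t(u)\|_p=\lambda^t$. Now embed $\ell_p^N$ in $\mathbb B$ by a contraction whose inverse is bounded uniformly in $N$. ∎

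### A.3. *From networks to designs*

Fix a network, integers $L\ge2$ and $J\ge1$, and $\nu\in(0,1/4]$. In this subsection constants depend only on $(D,b,\gamma,L,\nu)$.

We introduce formal variables. The *levels* are $0$ and the symbols $\pm v$, one pair for each variable $v$. Start with variables $v_{t,u}$ for $0\le t\le r$ and $1\le u\le N$, and form two kinds of weighted triples of levels.

1. For each $t\ge1$ and $u$, write the $u$th coordinate of $b(M_tv_{t-1}-v_t)$ as a sum $y_1+\dots+y_{D+b}$ of signed variables. Introduce new variables $z_1,\dots,z_{D+b-1}$, and set $z_0=z_{D+b}=0$. Include the triples $(z_{i-1},y_i,-z_i)$, each with weight $\gamma^{-t}$.

2. For each $u$, form $J$ *chains*. Each chain has its own variables $h_1,\dots,h_L$ and its own signs $\omega_1,\dots,\omega_L$. With $h_0=v_{0,u}$, include its *links* $(\omega_ih_{i-1},-h_i,0)$, $1\le i\le L$, and its *end* $(h_L,0,0)$, each with weight $1/J$.

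We call $\pm h_1,\dots,\pm h_L$ *chain levels* and all the others *network levels*.

Draw a triple $\xi$ with probability proportional to its weight, and draw an independent fair sign $\sigma$. Let $\zeta$ be a uniformly chosen coordinate of $\sigma\xi$. Define $(X_1,X_2,X_3)$ as a uniformly random permutation of
$$\sigma\xi,\qquad(\zeta,-\zeta,0)\qquad\text{or}\qquad(0,0,0),$$
where the three cases are chosen independently of the above with probabilities $\nu$, $\nu$ and $1-2\nu$.

The common marginal law $\mu$ is symmetric and does not depend on the signs $\omega$. The total weight lies between $N$ and $CN\gamma^{-r}$. Hence

$$\mu(v_{r,u})\ge\frac cN,\qquad\mu(v)\ge\frac{c\gamma^r}{N}\ \text{ for network levels},\qquad\mu(v)\ge\frac{c\gamma^r}{NJ}\ \text{ for chain levels}. \tag{A.1}$$

Extend $\mathbf g(v_{t,u})=\mathbf g_t(u)$ to an odd map on the levels, by taking partial sums at the $z_i$ and setting $\mathbf g(h_i)=\omega_i\mathbf g(h_{i-1})$. Each $\mathbf g(X_j)$ is centered. The sum $\sum_j\mathbf g(X_j)$ vanishes unless the first case occurs and $\xi$ is the end of a chain. In that event,

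$$\sum_j\mathbf g(X_j)=\sigma\,\omega_1\cdots\omega_L\,\mathbf g_0(u). \tag{A.2}$$

On the other hand, $\|\mathbf g(X_1)\|_2\ge cG$ by (A.1).

**LEMMA A.3.** *For all real functions $f_1,f_2,f_3$ on the levels,*
$$\sum_j\|f_j(X_j)-f_j(0)\|_2^2\le C\Big\|\sum_jf_j(X_j)\Big\|_2^2 .$$
*In particular, $\kappa$ is bounded independently of $N$, $r$, $J$ and $\omega$.*

*Proof.* We first show that every odd real function $g$ satisfies

$$\|g(\zeta)\|_2\le C\|g(\xi_1)+g(\xi_2)+g(\xi_3)\|_2. \tag{A.3}$$

Call the sum of $g$ over a triple its residual, and let $\mathcal E$ be the weighted sum of squared residuals. Write $g_t=(g(v_{t,u}))_u$.

On a chain, each $|g(h_i)|$, including $|g(h_0)|$, is at most the sum of the absolute residuals of that chain. Averaging over the $J$ copies gives $\|g_0\|^2\le C\mathcal E$. It also bounds the weighted sum of squares of the chain variables by $C\mathcal E$.

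Put $e_t=g_t-M_tg_{t-1}$. Telescoping the triples of the first kind gives $\sum_t\gamma^{-t}\|e_t\|^2\le C\mathcal E$. Moreover,
$$\gamma^{-t/2}\|g_t\|\le\sqrt\gamma\,\gamma^{-(t-1)/2}\|g_{t-1}\|+\gamma^{-t/2}\|e_t\| .$$
Young's convolution inequality yields $\sum_t\gamma^{-t}\|g_t\|^2\le C\mathcal E$.

Each $g(z_i)$ is a sum of boundedly many residuals and values $g(y_k)$. Each $v_{t,u}$ occurs with total weight at most $C\gamma^{-t}$. So the weighted sum of squares of all entries of all triples is at most $C\mathcal E$, which proves (A.3).

Now let $F=\|\sum_jf_j(X_j)\|_2$. The point $(0,0,0)$ has probability at least $1/2$, so subtracting the constants $f_j(0)$ increases $F$ by at most a constant factor. We may thus assume $f_j(0)=0$.

The second case of the design gives $\|f_j(\zeta)+f_k(-\zeta)\|_2\le CF$ for $j\ne k$. Comparison through the third index gives $\|f_j(\zeta)-f_k(\zeta)\|_2\le CF$. By the symmetry of $\zeta$, also $\|f_1(\zeta)+f_1(-\zeta)\|_2\le CF$. Therefore the odd part $g$ of $f_1$ satisfies $\|f_j(\zeta)-g(\zeta)\|_2\le CF$ for all $j$.

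The law of each $\xi_j$ is at most six times that of $\zeta$. Hence the first case of the design bounds the right side of (A.3) by $CF$. The inequality follows. The bound on $\kappa$ follows because centering minimizes the $L^2$ norm over shifts by constants. ∎

### A.4. *Proofs of Theorem 3.1 and Corollary 3.1*

Assume (a). By compression to finite partitions, (2.3) extends to all operators on $L^2$ of a finite measure space with $\|A\|\le1$ and $\|A\|_{\rm reg}\le K$. Consequently, an operator $A$ of finite regular norm has spectral radius at most $\|A\|$ on $L^2(\mathbb B)$.

*(a) implies (b).* Let $\tau_0<1$ be the scalar spectral radius of $T\Pi$. Let $z$ belong to the spectrum of $T$ on the complexification of $L^2(\mathbb B)$. The spectral mapping theorem gives
$$|z^r(1-z)|\le\|T^r(I-T)\|\le2\|(T\Pi)^r\|\quad\text{for all }r\ge1 .$$
Thus $z=1$ or $|z|\le\tau_0$. For $\tau_0<\tau<1$, we have on scalar functions
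$$T^r(I-T)=\frac1{2\pi i}\oint_{|z|=\tau}z^r(1-z)(z-T)^{-1}\,dz .$$
The scalar and vector resolvents agree on simple tensors, so the identity holds on $L^2(\mathbb B)$ as well. Hence $\|T^r(I-T)\|_{\mathbb B}=O(\tau^r)$, and summation gives the asserted convergence.

The bounded limit $I-\Pi$ vanishes on $S\otimes\mathbb B$, and hence on $\overline{S^{\mathbb B}}$. Every $\mathbf f$ in this closure therefore equals $(I-T)\sum_{r\ge0}T^r\mathbf f$. The operator
$$I-T=\sum_j\pi_j(I-\pi_{j-1})\cdots(I-\pi_1)$$
has range in $S^{\mathbb B}$, so $S^{\mathbb B}$ is closed.

*(a) implies (c).* Let $V$ be the sum map on $\bigoplus_jL_j$, let $Z$ center each coordinate, and put $A=(I-V^*V/d)Z$. Then $\|A\|\le1-1/(d\kappa_0^2)$ and $\|A\|_{\rm reg}\le4$. In an equivalent norm depending only on $d$ and $\kappa_0$, we thus have $\|A\|_{\mathbb B}\le1-1/(2d\kappa_0^2)$. A centered tuple satisfies $\mathbf f=A\mathbf f+V^*V\mathbf f/d$, and so $\|\mathbf f\|\le C\|V\mathbf f\|_2$.

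Each of (b) and (c) implies (d), by Section 2.1.

*(d) implies (a).* Suppose that (a) fails. By Lemma A.2(i), choose networks with common parameters and gains $G_k\to\infty$. Form their triples on disjoint sets of variables, with $L=2$ and $J=1$. Draw $\xi$ from the $k$th collection with probability $2^{-k}$, and define the design as before with $\nu=1/4$.

Inequality (A.3) is preserved under this mixture, so the proof of Lemma A.3 gives $\kappa<\infty$. Extend the map $\mathbf g$ of the $k$th network by zero. It satisfies
$$\|\mathbf g(X_1)\|_2^2\ge c2^{-k}G_k^2,\qquad\Big\|\sum_j\mathbf g(X_j)\Big\|_2^2\le2^{-k}.$$
Thus $\kappa(\mathbb B)=\infty$.

Finally, assign to the levels disjoint subintervals of $[0,1]$ whose lengths are their probabilities. Given the three levels, draw the predictors independently and uniformly from their intervals. The new design has uniform marginals and a density. The parts of real components that are centered within each interval are orthogonal to one another and to all functions of the levels. So $\kappa$ remains finite while $\kappa(\mathbb B)=\infty$, and (d) fails. ∎

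*Proof of Corollary 3.1.* In a spectrally Hilbertian space, networks with fixed parameters have bounded gain: apply (2.3) to $M_t/\gamma$ with $\eta=1/\gamma$. Lemma A.2(ii) with $\lambda>1$ therefore excludes local copies of $\ell_p$ for $p\ne2$. By the Maurey–Pisier theorem [19], an infinite-dimensional space contains $\ell_p$ locally when $p$ is the supremum of its types or the infimum of its cotypes. This proves the second assertion.

A lattice with the stated types and cotypes can be renormed, for each $1<p<2$, to be $p$-convex and $p'$-concave with constants one, where $1/p+1/p'=1$ [17, Sections 1.d and 1.f]. By [21], its complexification is then an interpolation space $[\mathbb B_0,\mathbb H]_{2/p'}$ with $\mathbb H$ a Hilbert space. Hence $\|A\|_{\mathbb B}\le K^{1-2/p'}$ on $\mathcal A_K$ in this norm. Let $p\uparrow2$. ∎

### A.5. *Proof of Theorem 3.2*

Sufficiency is Halperin's theorem [9].

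Conversely, convergence for all $\mathbf Y$ gives $\|\Pi\|_{\mathbb B}<\infty$ for each design, by the Banach–Steinhaus theorem. These norms have a common bound $C$ over finite designs. Otherwise a mixture of such designs on disjoint sets of levels, whose projection is the direct sum of theirs, would have $\|\Pi\|_{\mathbb B}=\infty$.

Take $a_1,\dots,a_N\in\mathbb Z^k$, and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $\{(a_i^\top c)_i:c\in\mathbb R^k\}$. Let $(w,i,\sigma)$ be uniform on $\{1,\dots,Q\}^k\times\{1,\dots,N\}\times\{\pm1\}$, and put
$$X_1=w,\qquad X_2=w+\sigma a_i,\qquad\iota y=\sigma y_i\quad(y\in\mathbb R^N).$$
If $Py=y$, then $\iota y=c^\top(X_2-X_1)\in S$ for some $c$.

Suppose instead that $y$ is an integer vector with $Py=0$, so that $\sum_iy_ia_i=0$. Form a closed walk in $\mathbb Z^k$ with $|y_i|$ steps equal to $2\operatorname{sgn}(y_i)a_i$ for each $i$. To such a step with midpoint $w$, assign the function
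$$\operatorname{sgn}(y_i)\big(1_{(w,i,+)}-1_{(w,i,-)}\big).$$
If all midpoints lie in the box, the sum of these functions is orthogonal to $S$, by telescoping. Add the sums for all translates of the walk whose midpoints lie in the box. The result is bounded uniformly in $Q$ and equals $\iota y$ outside a boundary layer of fixed width. Hence $\|\Pi\iota y\|_2\to0$ as $Q\to\infty$.

By linearity, $\|\Pi\iota\mathbf y-\iota P\mathbf y\|_2\to0$ for all $\mathbf y\in\mathbb B^N$, and so $\|P\|_{\mathbb B}\le C$. Rational subspaces are dense, so the bound holds for all orthogonal projections.

For an orthogonal matrix $O$, the projection $\frac12\begin{pmatrix}I&O\\O^\top&I\end{pmatrix}$ gives $\|O\|_{\mathbb B}\le2C$. A space with such a uniform bound is isomorphic to a Hilbert space [15]. ∎

### A.6. *Lower bounds in Theorems 4.1 and 4.2*

We realize the design of Section A.3 in two ways. In both, $\mathbf m_0=\mathbf 0$ and $\mathbf m_1=\mathbf m_2=\mathbf m_3$, with a sign $\theta$ and an amplitude $\delta>0$. Any further predictors are independent and have zero components.

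*Point realization.* Take $\nu=1/4$ and identify the levels with distinct points of $\mathcal X$. The component takes the value $\theta\delta\mathbf g(v)$ at the level $v$.

*Cube realization.* Take $\nu=2^{-q-1}$. Assign disjoint cubes in $[0,1]^q$ of volumes $\mu(v)$ to the nonzero levels. This is possible because their total volume is at most $2^{-q}$: round the sides up to dyadic lengths and pack in decreasing order. The remaining region represents the level $0$.

Draw $U$ uniformly from $[0,1]^q$. A predictor with a nonzero level is placed at relative position $U$ in its cube, with the same $U$ for all three predictors. Predictors with level $0$ are placed independently and uniformly in the zero region. The marginals are then uniform.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^q$. At relative position $y$ in the cube of $v$, the component equals $\theta\delta\psi(y)\mathbf g(v)$. It vanishes on the zero region.

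In both realizations, $\kappa$ is bounded in terms of $(D,b,\gamma,L,\nu)$ alone. For points this is Lemma A.3. For cubes, first replace each real component on the zero region by its mean there. The discarded parts are orthogonal to one another and to the retained parts. Apply Lemma A.3 to the retained parts conditionally on $U$, and integrate.

**LEMMA A.4.** *Suppose that, in either realization, the models for all choices of $(\theta,\omega)$ belong to the class under consideration. If $n^L\le(NJ)^{L-1}/2$, then $R_n\ge c\delta^2G^2$, where $c$ depends only on $(D,b,\gamma,L,\nu)$ and $\psi$.*

*Proof.* Take zero noise, and give $\theta$ and all chain signs independent uniform priors. Condition on all other random choices used to generate the sample, including the indices of the drawn triples. These choices are independent of $(\theta,\omega)$.

One observation draws a given link with probability at most $1/(NJ)$. So the probability that all links of some chain are drawn is at most
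$$NJ\,\big(n/(NJ)\big)^L\le1/2 .$$

Outside this event, reverse $\theta$ and the sign of the first undrawn link of every chain. This map preserves the prior and the observed predictors. By (A.2), it preserves the responses too. Hence $\theta$ is conditionally uniform given the data.

On the part of the predictor space that represents the levels $v_{r,u}$, we have $\mathbf m_1=\theta\mathbf h$ for a fixed map $\mathbf h$. By (A.1), the integral of $\|\mathbf h\|^2$ over this part is at least $c\delta^2G^2$. The claim follows from $\|\mathbf x-\mathbf h\|^2+\|\mathbf x+\mathbf h\|^2\ge2\|\mathbf h\|^2$. ∎

*Lower bounds in Theorem 4.2.* The bound $cn^{-2s/(2s+1)}$ is the classical one [25], applied with independent predictors and responses on a line.

For the second bound, use Lemma A.2(ii) with $\lambda=\gamma2^a>1$ and the cube realization. Fix $\varepsilon'>0$ and $L>1+1/\varepsilon'$. Let $r$ be the least integer with $(2\lambda^{1/s})^r\ge n^{1+\varepsilon'}$, and put
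$$J=\lceil\lambda^{r/s}\rceil,\qquad\delta=c_0\big(\gamma^r/(NJ)\big)^s .$$

The Hölder norm of the component is at most $C\delta\max_v\|\mathbf g(v)\|\mu(v)^{-s}$. We have $\|\mathbf g(v)\|\le C\lambda^r\le CJ^s$ on network levels and $\|\mathbf g(v)\|\le1$ on chain levels. By (A.1), the Hölder norm is at most one when $c_0$ is small.

Since $NJ\ge n^{1+\varepsilon'}$, Lemma A.4 applies for large $n$, provided that $\kappa_0$ exceeds a constant determined by $\gamma$, $L$ and $q$. It gives $R_n\ge c(\gamma/2)^{2rs}\ge cn^{-e}$, where
$$e=2s(1+\varepsilon')\frac{\log(2/\gamma)}{\log(2\lambda^{1/s})}.$$
As $\gamma\uparrow1$ and $\varepsilon'\downarrow0$, this exponent tends to $2s^2/(s+a)$. ∎

*Lower bounds in Theorem 4.1.* Put $\varepsilon_n=(\log n)^{-\alpha}$. By (F), $\mathcal X$ contains $k$ points at mutual distances at least $c(\log k)^{-\alpha}$, for every $k\ge2$. Given disjoint open balls with centers $x_v$ and radii $\rho_v$, the map
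$$x\mapsto\sum_v\big(1-\operatorname{dist}(x,x_v)/\rho_v\big)_+\,\mathbf b_v \tag{A.4}$$
is $1$-Lipschitz whenever $\|\mathbf b_v\|\le\rho_v/2$ for all $v$.

For (i), take independent predictors with $X_1$ uniform on $4n$ separated points. Group the points in pairs, and give each pair opposite values of norm $c\varepsilon_n$, with a random sign. At least half of the pairs are unobserved, so $R_n\ge c\varepsilon_n^2$.

For the other parts we need balls of two sizes. For $2\le k_1\le k_2$, the space $\mathcal X$ contains disjoint balls, $k_1$ of radius $\rho_1=c(\log k_1)^{-\alpha}$ and $k_2$ of radius $\rho_2=c(\log k_2)^{-\alpha}$. To see this, choose $2k_1$ coarse points that are $4\rho_1$-separated and $2k_2$ fine points that are $2\rho_2$-separated. Keep the $k_1$ coarse points whose open $2\rho_1$-balls contain the fewest fine points. At least $k_2$ fine points lie outside those balls.

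Use the point realization with $L=2$ and $J=n^3$. Put network levels at coarse points and chain levels at fine points, and extend the component by (A.4).

For (ii), fix any network from Lemma A.2(i). For large $n$ there are at most $n^4$ chain levels. Thus $\delta=c\varepsilon_n$ is admissible on them, with $c$ independent of the network. It is eventually admissible on the finitely many network levels too. Lemma A.4 gives $\liminf_n\varepsilon_n^{-2}R_n\ge cG^2$. The gain $G$ is arbitrarily large, while $c$ and the bound on $\kappa$ stay fixed.

For (iii), use Lemma A.2(ii) with $\lambda>1$, and put
$$r=\lceil\log(1/\varepsilon_n)/\log\lambda\rceil\asymp\log\log n,\qquad\delta=c_0r^{-\alpha}\lambda^{-r}.$$
There are at most $Cr2^r$ network levels and at most $2^{r+2}n^3$ chain levels. Hence $\rho_1\ge cr^{-\alpha}$ and $\rho_2\ge c\varepsilon_n$, and the component is $1$-Lipschitz for small $c_0$. Lemma A.4 gives $R_n\ge cr^{-2\alpha}$. ∎

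### A.7. *Upper bounds in Theorems 4.1 and 4.2*

*Upper bounds in Theorem 4.1.* Partition $\mathcal X$ into at most $n^{1/(2d)}$ Borel cells of diameter at most $C\varepsilon_n$. This divides $\mathcal X^d$ into at most $\sqrt n$ product cells. Let $\bar{\mathbf Y}_i$ be the mean response in the product cell of the $i$th predictor vector $\mathbf X_i$, and let $\mathbf m$ be the regression map. Then
$$\mathrm E\,n^{-1}\sum_i\|\bar{\mathbf Y}_i-\mathbf m(\mathbf X_i)\|^2\le C(\varepsilon_n^2+n^{-1/2}).$$

Consider the additive maps with $1$-Lipschitz components whose intercept and components are bounded by $1+\operatorname{diam}\mathcal X$. From a countable uniformly dense subset, choose $\tilde{\mathbf m}$ that minimizes $n^{-1}\sum_i\|\bar{\mathbf Y}_i-\tilde{\mathbf m}(\mathbf X_i)\|^2$ to within $\varepsilon_n^2$. Let $\hat{\mathbf m}_j$ be its $j$th component $\tilde{\mathbf m}_j$ minus the sample mean of that component.

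Let $\Delta$ be the $\ell_1$ distance between the empirical and true probabilities of the product cells. Then $\mathrm E\Delta\le n^{-1/4}$. All maps involved are bounded and oscillate by at most $C\varepsilon_n$ on each cell. Therefore
$$\|\tilde{\mathbf m}-\mathbf m\|_2^2\le2n^{-1}\sum_i\|(\tilde{\mathbf m}-\mathbf m)(\mathbf X_i)\|^2+C(\varepsilon_n^2+\Delta),$$
and the sample and population means of $\tilde{\mathbf m}_j$ differ by at most $C(\varepsilon_n+\Delta)$.

It remains to bound the centered $2$-Lipschitz maps
$$\mathbf u_j=\tilde{\mathbf m}_j-\int\tilde{\mathbf m}_j\,dP_j-\mathbf m_j,$$
which satisfy $\mathrm E\|\sum_j\mathbf u_j\|_2^2\le C\varepsilon_n^2$. Theorem 3.1(c) now proves (i).

For general $\mathbb B$, partition $\mathcal X$ into at most $k$ cells of diameter at most $C(\log k)^{-\alpha}$. Consider the operator that projects a real function onto $S$, extracts the $j$th centered component and averages it over these cells. It has rank at most $k$ and norm at most $\kappa_0$, so its regular norm is at most $\kappa_0\sqrt k$. Hence
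$$\|\mathbf u_j\|_2\le C(\log k)^{-\alpha}+\kappa_0\sqrt k\,\Big\|\sum_l\mathbf u_l\Big\|_2 .$$
Taking $k=\lceil1/\varepsilon_n\rceil$ proves (iii). ∎

*Upper bound in Theorem 4.2.* For $k$ a power of $2^q$, let $Q_k$ be the orthogonal projection onto the piecewise polynomials of degree less than $\beta$ on the $k$ equal dyadic cubes. Taylor's theorem gives $\sup_x\|(\mathbf m_j-Q_k\mathbf m_j)(x)\|\le Ck^{-s}$.

Take $k_*\asymp n/\log^2n$. Let the feature vector $\Psi$ consist of the constant $1$ and, for each predictor, an orthonormal basis of the centered functions in the range of $Q_{k_*}$. Then $\|\Psi\|^2\le Ck_*$ and $\mathrm E\Psi\Psi^\top\succeq\kappa_0^{-2}I$. By the matrix Chernoff inequality [27], the sample Gram matrix is at least $(2\kappa_0^2)^{-1}I$, except on an event of probability at most
$$Ck_*e^{-cn/k_*}=O(n^{-2}).$$

On the exceptional event, estimate by zero. Otherwise, apply the least squares weights for $\Psi$ to the responses, and let $\hat{\mathbf m}_j$ be $Q_k$ of the $j$th fitted component, where $k\le k_*$.

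The scalar operator $H$ from responses, with the empirical $L^2$ norm, to this estimate has norm at most $\sqrt2\kappa_0$ and rank at most $Ck$. Let $\mathbf b_i=\sum_l(\mathbf m_l-Q_{k_*}\mathbf m_l)(X_{il})$. Since least squares reproduces its own model,
$$\hat{\mathbf m}_j-\mathbf m_j=(Q_k\mathbf m_j-\mathbf m_j)+H\mathbf b+H\boldsymbol\epsilon .$$
The hypothesis on $\mathbb B$ gives $\|H\mathbf b\|_2\le Ck^ak_*^{-s}$. Given the predictors, $\mathrm E\|H\boldsymbol\epsilon\|_2^2\le\|H\|_{\rm HS}^2/n\le Ck/n$. Hence
$$R_n\le C\big(k^{-2s}+k^{2a}k_*^{-2s}+k/n\big).$$
The choice $k\asymp\min\{n^{1/(2s+1)},k_*^{s/(s+a)}\}$ completes the proof. ∎
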